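# Exact Convergence Conditions for the PIES Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The PIES algorithm seeks a market equilibrium through a sequence of optimization problems in which the cross effects of demand are frozen. We study when it converges for every convex supply model. Own slopes are assumed bounded away from zero, and the supply model may link several regions with the same demand.

For affine demand we give a necessary and sufficient condition in terms of a numerical range. We also identify the affine maps for which the projection method with a small constant step always works; they need not be cocoercive. For nonlinear demand with bounded derivatives we find the exact worst contraction rate of the unrelaxed algorithm.

Under gross substitutes, with prices as the variables, uniformly positive definite derivatives give local convergence, and they give global convergence when demand is additive. A cubic example shows that without additivity global convergence can fail for every choice of relaxation parameters.

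## 1. Introduction

Let $\varphi$ be a closed proper convex function on $R^m$ and let $f:R^m\to R^m$ be continuously differentiable. We call $\varphi$ a *supply model*, $f$ a *demand*, and $v_*$ an *equilibrium* if
$$-f(v_*)\in\partial\varphi(v_*).$$
The stationary point problem $(X,e,f)$ of Eaves [5] is the polyhedral case, with $\varphi(v)=\min\{e\cdot u:(u,v)\in X\}$.

Superscripts denote coordinates. We assume throughout that the *own slopes* satisfy $\partial_if^i\ge\alpha>0$. The *cross slopes* $\partial_jf^i$, $j\ne i$, need not be symmetric. The terms positive definite (p.d.) and positive semidefinite (p.s.d.) refer to the symmetric part of a matrix.

Put
$$F^i(x,y)=f^i(y^1,\dots,y^{i-1},x^i,y^{i+1},\dots,y^m).$$
For fixed $y$, the map $F(\cdot,y)$ is the gradient of a separable strongly convex function. Let $G(y)$ minimize the sum of this function and $\varphi$. Thus $G(y)$ is the unique $x$ with
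$$-F(x,y)\in\partial\varphi(x).\tag{1}$$
The PIES algorithm, also called diagonalization, iterates $G$. Its relaxed form iterates $G_t=(1-t)I+tG$, where $0<t\le1$. In practice the separable function is replaced by a piecewise linear one, so that for polyhedral $\varphi$ each step is a linear program. Section 5 bounds the resulting error when the unrelaxed algorithm contracts.

The algorithm comes from the PIES energy model of Hogan [9]. In the *price form*, $-f$ is the demand function and $\varphi$ is the profit function of the suppliers. In the *quantity form*, $-f$ is inverse demand and $\varphi$ is the cost function. Eaves observed that the algorithm worked well but lacked a complete analysis, and he proposed a Newton method with harder subproblems.

The supply model is a large program about which little is known beyond convexity. We therefore ask for which demands the algorithm converges whatever the supply. As in PIES, supply may link several regions. An *economy* for $f$ consists of an integer $r\ge1$ and a supply model on $(R^m)^r$, with $f$ acting on each of the $r$ blocks. We call $G_t$ *universally convergent* if, in every economy that has an equilibrium, its iterates converge to an equilibrium from every starting point.

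Suppose $f(v)=Av+b$. Let $D$ be the diagonal of $A$ and put $B=D^{-1/2}AD^{-1/2}$. Theorem 1 shows that $G_t$ is universally convergent if and only if
$$|1-t\,z^*Bz|<1\quad\text{for every complex unit vector }z\text{ with }z^*Bz\neq0 .$$
Theorem 2 shows that this holds for small $t$ if and only if
$$A\text{ is p.s.d., and }x\cdot Ay=0\text{ whenever }x\cdot Ax=y\cdot Ay=0.\tag{2}$$
Condition (2) is necessary even with one region. It is also the exact condition for the projection method, or more generally the forward-backward method, with a small constant step.

For nonlinear demand, Theorem 3 gives the local threshold. For $t=1$ and bounded $f'$, Theorem 4 determines the worst Lipschitz constant of $G^k$ to within a factor independent of $k$. If $f'$ is also uniformly p.d., Theorem 5 gives a condition on $f$ alone that is necessary and sufficient for convergence uniformly over all economies.

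Theorem 6 concerns gross substitutes in the price form. There the positive definiteness assumed in [5] already gives local convergence for every supply model, with no further bound on the cross slopes. Convergence is global if $f$ is also additive and $f'$ is uniformly p.d. Theorem 7 shows that additivity cannot simply be dropped.

The converse statements have two limits. For a given $t$, necessity in Theorem 1 uses two regions, and we do not determine the one-region threshold for general $A$. The lower bounds in Theorems 4 and 5 allow the economy to depend on $k$.

The closest earlier results are those of Ahn and Hogan [1], Pang and Chan [14], and Dafermos [4]. They give sufficient conditions of contraction type. For affine demand, with nothing assumed about supply, these amount to $\|I-B\|<1$. For the projection method with a constant step, the standard hypothesis is cocoercivity; see Tseng [17] and Marcotte and Wu [12]. For a p.s.d. matrix this means that $Ay=0$ whenever $y\cdot Ay=0$.

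The difference is visible for
$$A=\begin{pmatrix}1&-c\\0&1\end{pmatrix},$$
whose numerical range is the disk with center $1$ and radius $c/2$. If $1\le c<2$, the norm test fails, yet PIES converges in every economy at rate $c/2$ or better. If $c=2$, then $A$ is not cocoercive, yet the projection method is universally convergent for every step less than $1$.

Several of our tools come from other subjects. The numerical radius controls powers of a matrix, by Berger [2], and has been applied to linear iterations, see Eiermann [6]. Summing subgradient inequalities along an orbit is the method of absolute stability theory. Inequality (4) below is a multiplier inequality of the kind due to Zames and Falb [19]; see also Lessard, Recht and Packard [11]. Willems and Brockett [18] used rearrangements in that theory. The use of shifts or extra copies of a system to make a stability test exact appears in Megretski and Treil [13] and in Kharitenko and Scherer [10]. Theorem 5 adapts the interpolation and duality method of Taylor, Hendrickx and Glineur [16]. Rotating orbits serve as counterexamples in Goujaud, Taylor and Dieuleveut [8].

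## 2. The Numerical Range

For a real square matrix $M$, the numerical range and numerical radius are
$$W(M)=\{z^*Mz:z\in C^m,\ \|z\|=1\},\qquad w(M)=\max\{|\mu|:\mu\in W(M)\}.$$
Given real vectors $\xi_0,\dots,\xi_k$, put $z(\theta)=\sum_j\xi_je^{ij\theta}$. Then
$$\frac1{2\pi}\int_0^{2\pi}\|z\|^2d\theta=\sum_{j=0}^k\|\xi_j\|^2,\qquad \frac1{2\pi}\int_0^{2\pi}e^{i\theta}z^*Mz\,d\theta=\sum_{j=1}^k\xi_j\cdot M\xi_{j-1}.\tag{3}$$
The two lemmas of this section are known.

**Lemma 1:** The number $w(M)$ is the least $\rho$ such that, for all finite real sequences,
$$\sum_{j=1}^k\xi_j\cdot M\xi_{j-1}\le\rho\sum_{j=0}^k\|\xi_j\|^2 .$$

**Proof:** By (3), the inequality holds with $\rho=w(M)$. Conversely, take a unit vector $z$ with $z^*Mz=w(M)e^{i\theta}$. Apply the inequality to the real parts and to the imaginary parts of the vectors $e^{ij\theta}z$, and add. This gives $k\,w(M)\le(k+1)\rho$ for every $k$. ⊠

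**Lemma 2** (see [7]): If $M$ has nonnegative entries, then $w(M)$ is the largest eigenvalue of $(M+M^T)/2$, and it is attained at a real vector.

**Proof:** Let $x$ be the vector of moduli of the coordinates of $z$. Then $|z^*Mz|\le x\cdot Mx$. ⊠

We identify the two-region space $(R^m)^2$ with $C^m$, with inner product $\operatorname{Re}z^*z'$. A real matrix acting on $C^m$ then acts on each region separately.

## 3. Supply Models

We use two standard facts [15, Chapter 12]. The map $\partial\varphi$ is monotone. If $f'$ is uniformly p.d., then $f+\partial\varphi$ is maximal and strongly monotone, so there is exactly one equilibrium.

**Lemma 3:** If $d-F(x,y)\in\partial\varphi(x)$, then $\|x-G(y)\|\le\|d\|/\alpha$.

**Proof:** Put $x'=G(y)$. By the bound on own slopes and the monotonicity of $\partial\varphi$,
$$\alpha\|x-x'\|^2\le(x-x')\cdot(F(x,y)-F(x',y))\le(x-x')\cdot d.\qquad⊠$$

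The next lemma is the usual convex interpolation condition.

**Lemma 4:** Let finitely many pairs $(x_i,F_i)$ be given. There is a supply model with $-F_i\in\partial\varphi(x_i)$ for all $i$ if and only if there are numbers $\varphi_i$ with
$$F_i\cdot(x_i-x_j)\le\varphi_j-\varphi_i\quad\text{for all }i,j.$$
The supply model can then be taken polyhedral.

**Proof:** For necessity take $\varphi_i=\varphi(x_i)$. For sufficiency take $\varphi(x)=\max_i\{\varphi_i+F_i\cdot(x_i-x)\}$. ⊠

A *path* of length $k$ is any tuple of points $(x_*,x_0,\dots,x_k)$. For a path, put $F_*=f(x_*)$ and $F_i=F(x_i,x_{i-1})$ for $1\le i\le k$. Define
$$c_{ij}=F_i\cdot(x_i-x_j),\qquad i,j\in J=\{*,1,\dots,k\}.$$
These numbers add over regions. The next lemma provides a path that satisfies the conditions of Lemma 4 strictly.

**Lemma 5:** Suppose some cross slope is not identically zero. For every $k$ there are a two-region path $(y_*,y_0,\dots,y_k)$ and numbers $\psi_i$ such that $c_{ij}<\psi_j-\psi_i$ for all distinct $i,j\in J$.

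**Proof:** Choose $a$ with $f'(a)=D-N$, where $D$ is the diagonal part and $N\ne0$. Choose $z\in C^m$ with $z^*Dz=1$ and $\mu=z^*Nz\ne0$. Fix $c>\max(1,|\mu|)$, and put $\zeta_j=(\mu/c)^j$ and $\zeta_*=0$. These numbers are distinct. Set
$$y_*=(a,a),\qquad y_j=y_*+\varepsilon\zeta_jz,\qquad\psi_j=-f(y_*)\cdot y_j+\tfrac12\varepsilon^2(c-1)|\zeta_j|^2 .$$
For $1\le i\le k$,
$$z^*(F_i-f(y_*))=\varepsilon(\zeta_i-\mu\zeta_{i-1})+o(\varepsilon)=-\varepsilon(c-1)\zeta_i+o(\varepsilon).$$
The first and last expressions also agree for $i=*$. Hence
$$\psi_j-\psi_i-c_{ij}=\tfrac12\varepsilon^2(c-1)|\zeta_i-\zeta_j|^2+o(\varepsilon^2),$$
which is positive for small $\varepsilon>0$. ⊠

## 4. Affine Demand

Let $f(v)=Av+b$. In this section we allow
$$F(x,y)=f(y)+D(x-y)$$
with any symmetric p.d. matrix $D$. PIES is the case in which $D$ is the diagonal of $A$. The forward-backward method with step $\tau$ is the case $D=I/\tau$, $t=1$, and it needs no assumption on the diagonal of $A$. Put
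$$B=D^{-1/2}AD^{-1/2},\quad M=I-B,\quad s=1-t,\quad L=I-tB=sI+tM,\quad w_t=w(L),$$
and $\|v\|_D=\|D^{1/2}v\|$. In the proofs we use the variables $D^{1/2}v$. We may therefore assume that $D=I$ and $F(x,y)=x-My+b$.

**Lemma 6:** Let $D=I$, and let $P$ be the orthogonal projection onto a subspace $\Pi$ of $(R^m)^r$. There is a polyhedral economy in which $0$ is an equilibrium and $G_t=PL$ on $\Pi$.

In particular, for each $\mu\in W(L)$ there is a two-region polyhedral economy with an invariant plane on which $G_t$ is multiplication by $\mu$. If $\mu$ is attained at a real vector, a line in one region suffices.

**Proof:** Let $\varphi(v)=-(b,\dots,b)\cdot v$ on $\Pi$ and $+\infty$ elsewhere. Then (1) gives $G(y)=PMy$. For $\mu=z^*Lz$ take $\Pi=Cz$, or $\Pi=Rz$ if $z$ is real. ⊠

**Lemma 7:** Suppose $0<\rho\le1$, $\rho\ge w_t$ and $\rho^2\ge s$. For every equilibrium $v_*$ of every economy,
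$$\|G_t^k(y_0)-v_*\|_D\le\Big(1+\frac{2t\|M\|}{\rho-s}\Big)\rho^k\,\|y_0-v_*\|_D .$$

**Proof:** Since $s<1$, the hypotheses give $\rho>s$. Translate the variables, move the constant term of $f$ into $\varphi$ as a linear term, and add a constant to $\varphi$. We may then assume $v_*=0$, $b=0$ and $\varphi\ge\varphi(0)=0$. For $j\ge1$ put
$$x_j=G(y_{j-1}),\qquad y_j=sy_{j-1}+tx_j,\qquad g_j=My_{j-1}-x_j\in\partial\varphi(x_j).$$
Let $h_j=g_j\cdot x_j-\varphi(x_j)$. The subgradient inequality says that $g_j\cdot x\le h_j+\varphi(x)$ for all $x$. Taking $x=0$ gives $h_j\ge0$. For $j\ge2$ it also gives
$$x_j\cdot(g_j-sg_{j-1})\ge h_j-sh_{j-1}+t\varphi(x_j)\ge h_j-sh_{j-1}.\tag{4}$$
Moreover,
$$x_j+g_j=My_{j-1}=s(x_{j-1}+g_{j-1})+tMx_{j-1}=Lx_{j-1}+sg_{j-1}.$$
Take the inner product with $x_j$ and use (4):
$$\|x_j\|^2+h_j-sh_{j-1}\le x_j\cdot Lx_{j-1}.\tag{5}$$

Put $\eta_j=\rho^{-j}x_j$ and $H_j=\rho^{-2j}h_j$. Since $s\le\rho^2$,
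$$\|\eta_j\|^2+H_j-H_{j-1}\le\rho^{-1}\eta_j\cdot L\eta_{j-1}.$$
Add these inequalities for $j=2,\dots,k$, giving the last one weight $1/2$. Apply Lemma 1, in each region, to the sequence $\eta_1,\dots,\eta_{k-1},\eta_k/2$. This yields
$$\sum_{j=2}^{k-1}\|\eta_j\|^2+\tfrac12\|\eta_k\|^2+\tfrac12(H_k+H_{k-1})-H_1\le\sum_{j=1}^{k-1}\|\eta_j\|^2+\tfrac14\|\eta_k\|^2 .$$
Therefore $\|\eta_k\|^2\le4(\|\eta_1\|^2+H_1)$, and this also holds for $k=1$.

Next, $\|x_1\|^2+h_1\le x_1\cdot(x_1+g_1)=x_1\cdot My_0$. This gives first $\|x_1\|\le\|My_0\|$ and then $\|x_1\|^2+h_1\le\|My_0\|^2$. Hence
$$\|x_k\|\le2\rho^{k-1}\|My_0\|.$$
Substituting in $y_k=s^ky_0+t\sum_{j=1}^ks^{k-j}x_j$ proves the lemma. ⊠

**Theorem 1:** For affine $f$ and $0<t\le1$, the following are equivalent.

(a) $G_t$ is universally convergent.

(b) The iterates of $G_t$ converge from every starting point in every two-region polyhedral economy that has an equilibrium.

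(c) Every point of $W(I-tB)$ other than $1$ has modulus less than $1$.

If $w_t<1$, then every economy has a unique equilibrium, and convergence is linear with rate at most $\max(w_t,\sqrt{1-t})$. In that case, for $t=1$, the worst rate is exactly $w(I-B)$.

**Proof:** Clearly (a) implies (b). If $|\mu|\ge1$ and $\mu\ne1$, then $\mu^k$ does not converge. So (b) implies (c) by Lemma 6.

Assume (c). Lemma 7 applies with $\rho=1$, and we keep the notation of its proof. The sequences $x_k$ and $y_k$ are bounded. Summing (5) gives, for every $n$,
$$\sum_{j=1}^n\|x_j\|^2-\sum_{j=2}^nx_j\cdot Lx_{j-1}\le\|x_1\|^2+h_1.\tag{6}$$
Put
$$\gamma(\theta)=1-\max_{\mu\in W(L)}\operatorname{Re}(e^{i\theta}\mu),\qquad z_n(\theta)=\sum_{j=1}^nx_je^{ij\theta}.$$
By (3), the left side of (6) is at least the mean of $\gamma\|z_n\|^2$.

The function $\gamma$ is continuous and semialgebraic on the unit circle. By (c), it is nonnegative and can vanish only at $e^{i\theta}=1$. We use Łojasiewicz's inequality [3, Corollary 2.6.7]: if $g$ and $h$ are continuous semialgebraic functions on a compact semialgebraic set, and $h$ vanishes wherever $g$ does, then $|h|^p\le C|g|$ for some positive integer $p$ and constant $C$. Thus
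$$|1-e^{i\theta}|^{2p}\le C\gamma(\theta).$$
By (6) and Parseval's identity, the $p$-th differences of the sequence $x_k$ are square summable.

It follows that $x_{k+1}-x_k\to0$. Indeed, every sequence of shifts of $(x_k)$ tending to infinity has a pointwise convergent subsequence. Its limit is bounded and has zero $p$-th differences, so it is constant.

Now
$$x_{k+1}-y_k=(x_{k+1}-x_k)+s(x_k-y_{k-1}),\qquad s<1,$$
so $G(y_k)-y_k\to0$. The map $G$ is Lipschitz by Lemma 3. Hence any cluster point $\bar y$ of $(y_k)$ is an equilibrium. Apply Lemma 7 with $v_*=\bar y$, starting from an iterate as close to $\bar y$ as we please. This shows that $y_k\to\bar y$, which proves (a).

Finally, $w_t<1$ implies that $A$ is p.d., so the equilibrium exists and is unique. The statements about rates follow from Lemmas 6 and 7. ⊠

**Theorem 2:** For affine $f$, the following are equivalent.

(a) $G_t$ is universally convergent for all sufficiently small $t>0$.

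(b) In each one-region polyhedral economy that has an equilibrium, there is a $t$ for which the iterates converge from every starting point.

(c) The matrix $A$ satisfies (2).

The same equivalence holds for the forward-backward method, with the step $\tau>0$ in place of $t$.

**Proof:** The matrix $A$ satisfies (2) if and only if $B$ does. Let $S$ be the symmetric part of $B$. Clearly (a) implies (b).

Assume (b) and use Lemma 6. If $x\cdot Bx<0$, then on the line through $x$ every $G_t$ is an expansion. So $S$ is p.s.d., and $x\cdot Bx=0$ exactly when $Sx=0$. Suppose $Sx=Sy=0$ and $x\cdot By\ne0$. On the plane spanned by $x$ and $y$, the map $PB$ is skew and nonzero. Then $G_t$ multiplies lengths there by $(1+t^2\kappa^2)^{1/2}$ for some $\kappa\ne0$. This contradicts (b), so (c) holds.

Assume (c). Write a complex unit vector as $z=z_0+z_1$, with $z_0$ in the null space of $S$ and $z_1$ orthogonal to that space. Then $z_0^*Bz_0=0$. Hence, for some $\sigma>0$ independent of $z$,
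$$|z^*Bz|=|z_1^*Bz+z_0^*Bz_1|\le2\|B\|\,\|z_1\|,\qquad\operatorname{Re}z^*Bz\ge\sigma\|z_1\|^2 .$$
Therefore
$$|1-tz^*Bz|^2\le1-2t(\sigma-2t\|B\|^2)\|z_1\|^2 .$$
For small $t$ this is less than $1$ unless $z_1=0$, and in that case $1-tz^*Bz=1$. Theorem 1 gives (a).

For the forward-backward method $L=I-\tau A$, and the same argument applies to $A$ and $\tau$. ⊠

## 5. Nonlinear Demand

We return to the PIES map of Section 1.

**Theorem 3:** Fix $v_*\in R^m$ and $0<t\le1$, and compute $D$ and $w_t$ from $A=f'(v_*)$.

(a) Suppose $\max(w_t,\sqrt{1-t})<\rho<1$. There are a neighborhood $U$ of $v_*$ and a constant $C$ such that
$$\|G_t^k(y)-v_*\|\le C\rho^k\|y-v_*\|$$
for all $k$, all $y\in U$, and all supply models having $v_*$ as an equilibrium.

(b) Some two-region polyhedral economy has the equilibrium $\bar v=(v_*,v_*)$ and an invariant plane through $\bar v$ on which
$$\|G_t(y)-\bar v\|_D\,/\,\|y-\bar v\|_D\to w_t\quad\text{as }y\to\bar v.$$
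In particular, $\bar v$ is unstable if $w_t>1$.

**Proof:** Let $\bar F$ and $\bar G$ belong to the linearization of $f$ at $v_*$, with the same supply model. The map $\bar G$ fixes $v_*$. By Lemma 3, it has a Lipschitz constant independent of $\varphi$. Lemma 3 also gives
$$\|G(y)-\bar G(y)\|\le\alpha^{-1}\|F(\bar G(y),y)-\bar F(\bar G(y),y)\|=o(\|y-v_*\|),$$
uniformly in $\varphi$. Thus $G_t^n(y)=\bar G_t^n(y)+o(\|y-v_*\|)$ for each fixed $n$.

By Lemma 7, we can choose $n$ so that $\bar G_t^n$ multiplies the distance to $v_*$ by at most $\rho^n/2$. On a small ball, $G_t^n$ then multiplies it by at most $\rho^n$. The intermediate steps multiply it by a bounded factor. This proves (a).

For (b), apply the same estimate to the economy of Lemma 6, translated to $\bar v$, with $|\mu|=w_t$. ⊠

Eaves [5] suggested that PIES might be related to the superlinearly convergent quasi-Newton methods. By (b), it cannot be superlinear for every supply model unless all cross slopes vanish at the equilibrium.

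For the global theory put
$$D(x,y)=\partial F/\partial x,\qquad N(x,y)=-\partial F/\partial y.$$
Define $\omega=\omega(f)$ as the least number such that
$$\sum_{j=1}^n\xi_j\cdot N(x_j,x_{j-1})\xi_{j-1}\le\omega\sum_{j=0}^n\xi_j\cdot D(x_j,x_{j-1})\xi_j\tag{7}$$
for all $n$, all points $x_{-1},\dots,x_n$, and all vectors $\xi_0,\dots,\xi_n$ in $R^m$. It is nonnegative, and it is finite when $f'$ is bounded. For affine $f$, Lemma 1 gives $\omega=w(I-B)$.

**Theorem 4:** Suppose $f'$ is bounded and the own slopes lie in $[\alpha,\beta]$. Let $\Lambda_k$ be the supremum, over all economies, of the Lipschitz constant of $G^k$. Then for every $k\ge1$,
$$\omega^k\le\Lambda_k\le2\sqrt{\beta/\alpha}\;\omega^k .$$
The lower bound already holds over polyhedral economies. Thus some power of $G$ is a contraction uniformly over all economies if and only if $\omega<1$.

**Proof:** *Upper bound.* Take two orbits $v_j$ and $v_j'$, and put $v_{-1}=v_0$ and $v_{-1}'=v_0'$. Let $D_j$ and $N_j$ be the averages of $D$ and $N$ on the segment from $(v_j',v_{j-1}')$ to $(v_j,v_{j-1})$. Sum (7) over regions and integrate along these segments, using a common parameter. This shows that (7) holds for the matrices $D_j,N_j$.

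With $\delta_j=v_j-v_j'$, the monotonicity of $\partial\varphi$ gives
$$\delta_j\cdot(D_j\delta_j-N_j\delta_{j-1})\le0\qquad(j\ge1).$$
Fix $\rho>\omega$, and put $\eta_j=\rho^{-j}\delta_j$ and $a_j=\eta_j\cdot D_j\eta_j$. Then $\rho a_j\le\eta_j\cdot N_j\eta_{j-1}$. Apply (7) to $\eta_0,\dots,\eta_{k-1},\eta_k/2$ and divide by $\rho$:
$$a_1+\dots+a_{k-1}+\tfrac12a_k\le a_0+\dots+a_{k-1}+\tfrac14a_k .$$
Hence $a_k\le4a_0$, so $\alpha\|\delta_k\|^2\le4\beta\rho^{2k}\|\delta_0\|^2$. Let $\rho$ decrease to $\omega$.

*Lower bound.* We may assume $\omega>0$, so that Lemma 5 applies. Fix $0<\rho<\omega$. Choose data for which (7) fails with $\rho$ in place of $\omega$. Put $\xi_{-1}=0$, and extend both sequences with period $p=n+2$. In $p$ regions put
$$X_j=(x_{j+1},\dots,x_{j+p}),\qquad\Xi_j=(\xi_{j+1},\dots,\xi_{j+p}).$$
Then $\|\Xi_j\|$ is positive and independent of $j$, and for every $j$,
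$$\Xi_j\cdot N(X_j,X_{j-1})\Xi_{j-1}>\rho\;\Xi_j\cdot D(X_j,X_{j-1})\Xi_j.\tag{8}$$

The sequence $X_j$ need not be an orbit. To make it part of one, append $q$ copies of the path of Lemma 5:
$$v_j=(X_j,y_j,\dots,y_j),\qquad F_j=F(v_j,v_{j-1}),\qquad\varphi_j=q\psi_j .$$
For large $q$, the inequalities of Lemma 4 hold strictly for all distinct $i,j\in\{1,\dots,k\}$. Fix such a $q$ and put
$$v_j'=v_j+\varepsilon\rho^j(\Xi_j,0),\qquad F_j'=F(v_j',v_{j-1}'),\qquad\varphi_j'=\varphi_j+\tfrac12(F_j+F_j')\cdot(v_j-v_j').$$
By (8), for small $\varepsilon>0$,
$$(F_j'-F_j)\cdot(v_j'-v_j)<0\qquad(1\le j\le k).$$
This gives both inequalities of Lemma 4 between $v_j$ and $v_j'$. Those between points with different subscripts hold by continuity.

Lemma 4 now provides one polyhedral supply model for which $v_0,\dots,v_k$ and $v_0',\dots,v_k'$ are both orbits. Since $\|v_k'-v_k\|=\rho^k\|v_0'-v_0\|$, we have $\Lambda_k\ge\rho^k$. Let $\rho$ increase to $\omega$. ⊠

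Theorem 4 also covers piecewise linear approximation. Suppose $\omega<1$, and suppose the slopes used at step $j$ are in error by a vector of norm at most $\varepsilon_j$. Lemma 3 gives $\|v_j-G(v_{j-1})\|\le\varepsilon_j/\alpha$. Telescoping the points $G^{k-j}(v_j)$ then gives
$$\|v_k-v_*\|\le2\sqrt{\beta/\alpha}\,\Big(\omega^k\|v_0-v_*\|+\alpha^{-1}\sum_{j=1}^k\omega^{k-j}\varepsilon_j\Big).$$

Contraction compares all pairs of orbits, whereas convergence compares an orbit only with the equilibrium. The supply model can be eliminated from that question as well. Let $E_k$ be the supremum of $\|G^k(v_0)-v_*\|/\|v_0-v_*\|$ over all economies and all $v_0\ne v_*$.

**Theorem 5:** Suppose $f'$ is bounded and uniformly p.d., and some cross slope is not identically zero. Then $E_k^2$ is the least $\theta$ for which there are numbers $\lambda_{ij}\ge0$, for distinct $i,j\in J$, such that $\sum_j\lambda_{ij}=\sum_j\lambda_{ji}$ for each $i$ and
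$$\|x_k-x_*\|^2\le\theta\|x_0-x_*\|^2+\sum_{i\ne j}\lambda_{ij}c_{ij}\tag{9}$$
for every path of length $k$ in $R^m$.

Hence $E_k\to0$ if and only if such an inequality holds for some $k$ and some $\theta<1$. The decay is then geometric.

**Proof:** Suppose (9) holds. Apply it to an orbit and its equilibrium, and sum over regions. By Lemma 4, the last term is at most $\sum\lambda_{ij}(\varphi_j-\varphi_i)=0$. Thus $E_k^2\le\theta$.

Conversely, put $\theta=E_k^2$, which is finite by Theorem 4. For a path put $Q=\|x_k-x_*\|^2-\theta\|x_0-x_*\|^2$. Let $K$ be the convex cone generated by the vectors $(Q,(c_{ij}))$ of all paths in $R^m$, together with all vectors $(0,(\varphi_i-\varphi_j))$.

No element of $K$ has its first coordinate positive and all its other coordinates negative. If one did, we could perturb its weights to rationals and scale them to integers. We could then assign each path to that many regions. Lemma 4 would give an economy with $\|v_k-v_*\|^2>\theta\|v_0-v_*\|^2$, contrary to the choice of $\theta$.

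By separation there are $\lambda_0\ge0$ and $\lambda_{ij}\ge0$, not all zero, such that
$$\lambda_0u_0\le\sum\lambda_{ij}u_{ij}\quad\text{for all }(u_0,(u_{ij}))\in K.$$
Lemma 5 gives an element of $K$ with every $u_{ij}<0$. So $\lambda_0>0$, and we may take $\lambda_0=1$. The generators $(0,(\varphi_i-\varphi_j))$ give the balance conditions, and the other generators give (9).

The last assertions follow from $E_{j+k}\le E_jE_k$. ⊠

## 6. Gross Substitutes

In the price form, goods are *gross substitutes* if $\partial_jf^i\le0$ for all $i\ne j$. We call $f$ *additive* if $f^i(v)=\sum_jf_{ij}(v^j)$ for functions $f_{ij}$ of one variable.

**Theorem 6:** Suppose $\partial_jf^i\le0$ for all $i\ne j$.

(a) Let $f$ be affine, and let $\sigma$ be the least eigenvalue of $(B+B^T)/2$. For $0<t<1$, the map $G_t$ is universally convergent if and only if $A$ is p.s.d. If $A$ is p.d., then in every economy
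$$\|G^k(v_0)-v_*\|_D\le2(1-\sigma)^k\|v_0-v_*\|_D,$$
and the rate $1-\sigma$ is attained with one region.

(b) If $f'(v_*)$ is p.d. at an equilibrium $v_*$, then every $G_t$ converges to $v_*$ locally and linearly.

(c) Let $f$ be additive, with $x\cdot f'(v)x\ge\alpha\|x\|^2$ for all $x$ and $v$. Then $G$ is universally convergent. If also the own slopes are at most $\beta$, then
$$\|G^k(v_0)-v_*\|^2\le\frac\beta\alpha\Big(1-\frac\alpha\beta\Big)^k\|v_0-v_*\|^2 .$$

**Proof:** (a) The matrix $I-tB$ has nonnegative entries. By Lemma 2, $w_t=1-t\sigma$, and this value is attained at a real vector. If $\sigma<0$, Lemma 6 gives divergence. If $\sigma\ge0$, then $w(M)\le1$, so $W(L)$ lies in the closed disk with center $1-t$ and radius $t$. For $t<1$ this gives condition (c) of Theorem 1. The displayed bound is Theorem 4 in the variables $D^{1/2}v$, and Lemma 6 shows that the rate is attained.

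(b) Apply the formula $w_t=1-t\sigma$ to $f'(v_*)$ and use Theorem 3.

(c) The hypotheses persist when several regions are regarded as one, so assume one region. Normalize as in Lemma 7, so that $v_*=0$ and every $f_{ij}(0)=0$. The monotonicity of $\partial\varphi$ gives $v_k\cdot F(v_k,v_{k-1})\le0$ for $k\ge1$.

Fix $n$. Let $u_0,\dots,u_{n+1}$ be the sequence $v_0,\dots,v_n,0$, with subscripts read cyclically. Then
$$\sum_ku_k\cdot F(u_k,u_{k-1})\le v_0\cdot F(v_0,0).$$
Sort each coordinate of the sequence separately into increasing order, and call the resulting vectors $\tilde u_k$. The sums $\sum_ku_k^if_{ii}(u_k^i)$ are unchanged. For $i\ne j$ the function $f_{ij}$ is nonincreasing. A sum of products is least when its factors are oppositely ordered, so
$$\sum_ku_k^if_{ij}(u_{k-1}^j)\ge\sum_k\tilde u_k^if_{ij}(\tilde u_k^j).$$
Consequently
$$v_0\cdot F(v_0,0)\ge\sum_k\tilde u_k\cdot f(\tilde u_k)\ge\alpha\sum_k\|\tilde u_k\|^2=\alpha\sum_{k=0}^n\|v_k\|^2 .$$
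Since $n$ is arbitrary, $v_k\to0$.

Suppose now that the own slopes are at most $\beta$, and put $T_k=\sum_{j\ge k}\|v_j\|^2$. Starting the argument at $v_k$ gives
$$\alpha T_k\le\beta\|v_k\|^2=\beta(T_k-T_{k+1}).$$
Hence $\|v_k\|^2\le T_k\le(1-\alpha/\beta)^kT_0$, and $T_0\le(\beta/\alpha)\|v_0\|^2$. ⊠

The choice of prices as variables matters. Take three goods in the quantity form, and let $A$ have diagonal entries $1$ and all other entries $c$, where $1/2\le c<1$. Then $A^{-1}$ is p.d. with negative off-diagonal entries, so the price form converges in every economy. But $I-A$ has the eigenvalue $-2c$, so the unrelaxed quantity form can fail.

We close by showing that part (c) does not extend to all demands with gross substitutes.

**Theorem 7:** There are a cubic $f:R^2\to R^2$, with nonpositive cross slopes and uniformly p.d. derivatives, a three-region polyhedral economy, and a starting point with the following property. For every sequence $t_k\in(0,1]$, the iterates $v_k=G_{t_k}(v_{k-1})$ stay bounded away from the unique equilibrium.

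**Proof:** For small $\varepsilon>0$ put $\kappa=1-\varepsilon^2$ and
$$f(a,b)=\big(a+(a-b)^3,\;\;e^{-2\varepsilon}b-2\kappa e^{-\varepsilon}a-(a-b)^3\big).$$
The cross slopes are nonpositive. The linear part is p.d. because $0<\kappa<1$, and the cubic part is the gradient of a convex function. So $f'$ is uniformly p.d.

Put $q=e^{(1+i)\varepsilon}$ and $\chi=e^{2\pi i/3}$. For $\zeta\in C$, let $v(\zeta)$ have the components
$$\big(\operatorname{Re}\zeta\chi^j,\ \operatorname{Re}\zeta q\chi^j\big)$$
in region $j=0,1,2$. Let $\varphi$ be $0$ on the plane $\{v(\zeta)\}$ and $+\infty$ elsewhere. The equilibrium is $0$.

From a point with components $(a_j',b_j')$, the PIES step minimizes over this plane
$$\sum_j\Big[\tfrac12a_j^2+\tfrac12e^{-2\varepsilon}b_j^2-2\kappa e^{-\varepsilon}a_j'b_j+\tfrac14(a_j-b_j')^4+\tfrac14(a_j'-b_j)^4\Big].$$
For complex $p$ and $p'$,
$$\sum_j\operatorname{Re}(p\chi^j)\operatorname{Re}(p'\chi^j)=\tfrac32\operatorname{Re}(\bar pp'),\qquad\sum_j(\operatorname{Re}p\chi^j)^4=\tfrac98|p|^4 .$$
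Hence, for $\zeta\ne0$, we have $G(v(\zeta))=v(\lambda\zeta)$, where $\lambda$ minimizes
$$|\lambda-\kappa e^{-i\varepsilon}|^2+\tfrac3{16}|\zeta|^2\big(|\lambda-q|^4+|\lambda q-1|^4\big).\tag{10}$$
The minimizer lies in the convex hull of $\kappa e^{-i\varepsilon}$, $q$ and $1/q$, since projection onto that hull increases none of the three distances. So for small $\varepsilon$ we have $\operatorname{Re}\lambda\ge1/2$, whatever $\zeta$ is.

Now put $\lambda=1+\varepsilon\xi$, where $\xi=\xi_1+i\xi_2$, and put $c=\frac3{16}\varepsilon^2|\zeta|^2$. Divide (10) by $\varepsilon^2$ and let $\varepsilon\to0$ with $c$ fixed. The limit is
$$|\xi+i|^2+c\big(|\xi-1-i|^4+|\xi+1+i|^4\big)=|\xi+i|^2+2c(|\xi|^2+2)^2+8c(\xi_1+\xi_2)^2 .$$
With $K=1+4c(|\xi|^2+4)$, its minimizer satisfies
$$K\xi_1+8c\xi_2=0,\qquad8c\xi_1+K\xi_2=-1.$$
Since $K>8c$, this gives $\xi_1=8c/(K^2-64c^2)>0$.

The rescaled functions are uniformly strongly convex, and their coefficients are continuous in $(\varepsilon,c)$ up to $\varepsilon=0$. Their minimizers are therefore continuous in $(\varepsilon,c)$. Fix $\varepsilon$ so small that also $\operatorname{Re}\lambda>1$ for all $c\in[1,4]$.

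Let $\delta$ be the value of $|\zeta|$ at which $c=1$. If $\delta\le|\zeta|\le2\delta$, then $\operatorname{Re}\lambda>1$. If $|\zeta|\ge2\delta$, then $\operatorname{Re}\lambda\ge1/2$. In both cases $|\zeta|\operatorname{Re}\lambda\ge\delta$. Thus, for $|\zeta|\ge\delta$ and every $t\in(0,1]$,
$$|(1-t)\zeta+t\lambda\zeta|\ge(1-t)|\zeta|+t|\zeta|\operatorname{Re}\lambda\ge\delta .$$
The set $\{v(\zeta):|\zeta|\ge\delta\}$ is invariant under every $G_t$. ⊠
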